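# The Bounded Impact of Differential Privacy on Fairness has a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Mangold, Perrot, Bellet and Tommasi that output perturbation and DP-SGD change the group fairness of a classifier by $\widetilde O(\sqrt p/n)$. The pointwise Lipschitzness of fairness is obtained by averaging one inequality between real numbers. Output perturbation reduces to a one-dimensional Gaussian integral, with the original constant. For DP-SGD, privacy noise that dominates the gradients makes smoothness and variance assumptions unnecessary. Two further lines cover the smooth setting of the original analysis.

## 1 Introduction

A classifier trained under differential privacy is a noisy version of the one that would otherwise be used, and the noise may affect some groups more than others. Mangold et al. (2023) bounded this effect for strongly convex empirical risk minimization with $n$ records and $p$ parameters. Their central result (their Theorem 4.4) says that the fairness levels of the private and optimal models differ by $\widetilde O(\sqrt p/n)$, times a factor determined by the margins of either model.

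Their proof occupies four appendices (B, C, E and F). It compares conditional accuracies through two chains of inequalities between probabilities, and then applies Markov's inequality to the inverse margin. It estimates a $p$-dimensional moment generating function. Finally, it analyzes DP-SGD using function values, smoothness, and an assumption on the gradients at the optimum.

**Contributions.** We keep their division into a Lipschitz bound and a distance bound, and simplify both.

- We compare two models on one example, before taking any probability. A single inequality handles both signs and ties, and its average is the Lipschitz bound (Theorem 3.1).
- We reduce the Gaussian tail bound to dimension one by convexity (Lemma 4.1).
- We run DP-SGD for $n^2$ steps, so that the noise level exceeds the norm of every gradient. Expanding one square then gives the announced rate without smoothness or any condition at the optimum (Lemma 4.2). The same expansion covers the original step size and hypotheses.

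The whole proof is in Sections 3 and 4. The appendices concern the choice of the noise level and are not used in it.

**Related work.** Tran et al. (2021) study the disparate impact of privacy on excess risk. Emelianov and Perrot (2024) obtain dimension-free fairness bounds for output perturbation of binary linear classifiers, and Xu and Chen (2026) study DP-SGD on two-layer networks. The closest work is Mangold et al. (2023) itself, and we know of no other proof of its general theorem.

The tools below are classical. The sign-change argument in Theorem 3.1 is the one used for plug-in classifiers (Devroye et al., 1996, Theorem 2.2; see also Audibert and Tsybakov, 2007). Bounding the exponential moment of an average by convexity is folklore. The recursion on squared distances follows Nemirovski et al. (2009), and its smooth variant follows Needell et al. (2016). Running private SGD for $n^2$ steps is due to Bassily et al. (2014). Our contribution is to show that these few steps suffice for the whole theorem.

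## 2 Preliminaries

We use the setting of Mangold et al. (2023). Models are identified with the points of a closed convex set $\mathcal H\subseteq\mathbb R^p$, with the Euclidean norm. A model $h$ gives a score $h(x,y)$ to each of finitely many labels $y$. Its prediction $H(x)$ is a label of highest score, with ties broken at random. Its margin is
$$\rho(h,x,y)=h(x,y)-\max_{y'\ne y}h(x,y').$$

**Assumption 2.1.** There are finite constants $L_{x,y}$ such that, for all $h,h'\in\mathcal H$,
$$|\rho(h,x,y)-\rho(h',x,y)|\le L_{x,y}\|h-h'\|.$$

### 2.1 Fairness

Let $(X,S,Y)$ be a random example, where $S$ is the sensitive attribute. Its law may be the population distribution or an empirical one. Given groups $D_1,\dots,D_K$ and coefficients that do not depend on $h$, define
$$F_k(h)=C_k^0+\sum_{k'=1}^K C_k^{k'}\,\mathbb P\big(H(X)=Y\mid D_{k'}\big),$$
$$\chi_k(h)=\sum_{k'=1}^K|C_k^{k'}|\;\mathbb E\left(\frac{L_{X,Y}}{|\rho(h,X,Y)|}\;\middle|\;D_{k'}\right).$$
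The measures $F_k$ include accuracy, equalized odds, equality of opportunity, accuracy parity and binary demographic parity. Terms with a zero coefficient are omitted, and a ratio with zero denominator is $+\infty$. A bound with infinite $\chi_k$ is vacuous.

### 2.2 Differential Privacy

An algorithm $\mathcal A$ is $(\epsilon,\delta)$-differentially private if
$$\mathbb P(\mathcal A(D)\in B)\le e^\epsilon\,\mathbb P(\mathcal A(D')\in B)+\delta$$
for every measurable $B$ and all datasets $D,D'$ of size $n$ that differ in one record. Throughout, $n\ge2$ and $0<\epsilon,\delta,\zeta<1$.

## 3 Pointwise Lipschitzness from a Single Inequality

**Theorem 3.1 (Pointwise Lipschitzness).** For all $h,h'\in\mathcal H$ and all $k$,
$$|F_k(h)-F_k(h')|\le\chi_k(h)\,\|h-h'\|.$$

*Proof.* Fix $(x,y)$. Let $\rho,\rho'$ be the margins of $h,h'$, and let $c,c'\in[0,1]$ be their probabilities of predicting $y$ at $x$. Then
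$$|\rho|\,|c-c'|\le|\rho-\rho'|\le L_{x,y}\|h-h'\|.\tag{1}$$
Indeed, if $\rho\rho'>0$ then $c=c'$, and otherwise $|\rho|\le|\rho-\rho'|$.

We may assume that $\chi_k(h)<\infty$, so $\rho\neq0$ almost surely on each group with a nonzero coefficient. Divide (1) by $|\rho|$, average over $D_{k'}$, and sum with weights $|C_k^{k'}|$. ∎

Averaging over an arbitrary event instead gives the statement on conditional accuracy in Mangold et al. (2023, Theorem 3.1). The argument works for any norm on any class of models.

## 4 Bounding the Fairness Gap of Private Models

Let $\ell_i(h)$ be the loss on the $i$-th training record. The loss is assumed $\Lambda$-Lipschitz and $\mu$-strongly convex on $\mathcal H$. Let $h^*$ minimize $f=\frac1n\sum_i\ell_i$ over $\mathcal H$, possibly on its boundary. The projection $\pi$ onto $\mathcal H$ satisfies
$$\|\pi(v)-h^*\|\le\|v-h^*\|\qquad\text{for all }v\in\mathbb R^p.\tag{2}$$

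### 4.1 Bounding the Distance to the Optimal Model

**Output perturbation.** With $Z\sim\mathcal N(0,I_p)$, this mechanism releases
$$h^{\rm priv}=\pi(h^*+\sigma Z),\qquad \sigma^2=\frac{8\Lambda^2\log(1.25/\delta)}{\mu^2n^2\epsilon^2}.$$

**Lemma 4.1.** With probability at least $1-\zeta$, we have $\|h^{\rm priv}-h^*\|^2\le4p\sigma^2\log(2/\zeta)$.

*Proof.* By convexity of the exponential,
$$\mathbb E\,e^{\|Z\|^2/(4p)}\le\frac1p\sum_{j=1}^p\mathbb E\,e^{Z_j^2/4}=\sqrt2.$$
Markov's inequality gives $\mathbb P\big(\|Z\|^2>4p\log(2/\zeta)\big)\le\zeta$. Now apply (2). ∎

**DP-SGD.** Here the losses are differentiable, and the Lipschitz condition reads $\|\nabla\ell_i\|\le\Lambda$ on $\mathcal H$. From any $h^0\in\mathcal H$, the algorithm iterates
$$h^{t+1}=\pi\big(h^t-\gamma(\nabla\ell_i(h^t)+\sigma Z)\big)$$
and releases $h^{\rm priv}=h^T$. At each step, a uniform index $i\in[n]$ and $Z\sim\mathcal N(0,I_p)$ are drawn afresh and independently.

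Case (i) of the next lemma is enough for the announced rate. Case (ii) is the setting of the original proof, included so that it too is covered.

**Lemma 4.2.** Let $0<\gamma\le1/\mu$, and assume one of the following:

- (i) $\sigma\ge\Lambda$;
- (ii) the $\ell_i$ are convex and $\beta$-smooth on $\mathbb R^p$, $\gamma\le1/(2\beta)$, and $\frac1n\sum_i\|\nabla\ell_i(h^*)\|^2\le\sigma^2$.

Then $\|h^0-h^*\|\le\Lambda/\mu$, and for every $T$,
$$\mathbb E\|h^T-h^*\|^2\le e^{-\gamma\mu T}\|h^0-h^*\|^2+\frac{3p\gamma\sigma^2}{\mu}.$$

*Proof.* Condition on $h^t$, and write
$$u=h^t-h^*,\qquad g=\nabla\ell_i(h^t),\qquad g_*=\nabla\ell_i(h^*),\qquad m=\mathbb E\langle g,u\rangle.$$
Strong convexity and the optimality condition $\mathbb E\langle g_*,u\rangle=\langle\nabla f(h^*),u\rangle\ge0$ give
$$\mu\|u\|^2\le\mathbb E\langle g-g_*,u\rangle\le m\le\Lambda\|u\|.\tag{3}$$
At $t=0$ this proves the first claim. Next,
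$$\mathbb E\|g\|^2\le2\sigma^2+m/\gamma,\tag{4}$$
which in case (i) is immediate from $\|g\|\le\sigma$. By (2), (4) and (3),
$$\begin{aligned}
\mathbb E\|h^{t+1}-h^*\|^2&\le\|u\|^2-2\gamma m+\gamma^2\,\mathbb E\|g\|^2+p\gamma^2\sigma^2\\
&\le(1-\gamma\mu)\|u\|^2+3p\gamma^2\sigma^2.
\end{aligned}$$
Taking total expectations and summing the geometric series proves the second claim.

In case (ii), only (4) needs checking. Gradients of convex $\beta$-smooth functions on $\mathbb R^p$ are co-coercive, that is, $\|g-g_*\|^2\le\beta\langle g-g_*,u\rangle$ (Nesterov, 2004, Theorem 2.1.5). Hence, by (3),
$$\mathbb E\|g\|^2\le2\,\mathbb E\|g_*\|^2+2\,\mathbb E\|g-g_*\|^2\le2\sigma^2+2\beta m\le2\sigma^2+m/\gamma.\qquad∎$$

The original proof also uses smoothness on all of $\mathbb R^p$. If smoothness holds only on $\mathcal H$, case (ii) remains valid for $\gamma\le\mu/(2\beta^2)$, because $\|g-g_*\|^2\le\beta^2\|u\|^2\le(\beta^2/\mu)\langle g-g_*,u\rangle$.

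### 4.2 Bounding the Fairness Gap

To treat all noise calibrations of DP-SGD at once, set
$$T=\left\lceil\frac{2\log n}{\gamma\mu}\right\rceil,\qquad\sigma^2=\frac{\lambda\Lambda^2T}{n^2\epsilon^2},\qquad\lambda\ge1.\tag{5}$$
The *default step size* is $\gamma=2\log n/(\mu n^2)\le1/\mu$. It gives $T=n^2$ and $\sigma\ge\Lambda$, so Lemma 4.2(i) applies with no further assumption.

**Theorem 4.3 (Mangold et al., 2023, Theorem 4.4, with explicit constants).** Each bound below holds with probability at least $1-\zeta$, simultaneously for all $k$ and both choices of $h^{\rm ref}\in\{h^{\rm priv},h^*\}$.

(a) For output perturbation,
$$|F_k(h^{\rm priv})-F_k(h^*)|\le\frac{\chi_k(h^{\rm ref})\,\Lambda\sqrt{32p\log(1.25/\delta)\log(2/\zeta)}}{\mu n\epsilon}.$$

(b) For DP-SGD with parameters (5), and with the default step size or any other to which Lemma 4.2 applies,
$$|F_k(h^{\rm priv})-F_k(h^*)|\le\frac{\chi_k(h^{\rm ref})\,\Lambda\sqrt{6p\lambda\log(en)}}{\sqrt\zeta\,\mu n\epsilon}.$$

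*Proof.* By Theorem 3.1 with $h=h^{\rm ref}$, the left side is at most $\chi_k(h^{\rm ref})\|h^{\rm priv}-h^*\|$. Lemma 4.1 then gives (a). For (b), we have $2\log n\le\gamma\mu T\le2\log n+1$, so Lemma 4.2 gives
$$\mathbb E\|h^T-h^*\|^2\le\frac{\Lambda^2}{\mu^2n^2}\left(1+\frac{3p\lambda(2\log n+1)}{\epsilon^2}\right)\le\frac{6p\lambda\Lambda^2\log(en)}{\mu^2n^2\epsilon^2}.$$
Markov's inequality finishes the proof. ∎

**Comparison with the original statement.** The printed bounds contain an undefined factor $L$. The Lipschitz constants are already in $\chi_k$, and the original proof produces no such factor, so we read $L=1$. Part (a) is then exactly the original bound.

For DP-SGD, the original statement leaves $\gamma$ and $T$ unspecified, and its main text and appendix use different noise levels. Part (b) yields the printed rate and covers both of these levels.

1. *The printed rate.* Take the default step size and $\lambda=160\log(e/\delta)$. This algorithm is $(\epsilon,\delta)$-differentially private for $n\ge10$ (Appendix A). For $\delta$ bounded away from 1, part (b) is the announced bound
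$$\widetilde O\left(\frac{\chi_k(h^{\rm ref})\,\Lambda\sqrt{p\log(1/\delta)}}{\sqrt\zeta\,\mu n\epsilon}\right),$$
with only an absolute constant and $\sqrt{\log(en)}$ hidden.

2. *The noise of their Appendix F.* Take their step size $\gamma=1/(2\beta)$, their hypotheses (ii), and $\lambda=64\log(3T/\delta)\log(2/\delta)$. We get the same bound with $\log(1/\delta)$ in place of its square root, which is also what their Lemma 4.2 yields. The two rates agree under $\widetilde O$ when $\delta\ge n^{-O(1)}$. For much smaller $\delta$, the square root is false with these parameters (Appendix B).

3. *The noise of their main text.* This has $T^2$ in place of $T$, so $\lambda$ in item 2 is multiplied by $T$. The bound gains a factor $\sqrt T=O(\sqrt{(\beta/\mu)\log n})$, which $\widetilde O$ absorbs for a fixed loss.

## 5 Conclusion

The theorem of Mangold et al. follows from the scalar inequality (1), one Gaussian integral, and one expansion of a square. The smoothness and variance hypotheses in their analysis of DP-SGD serve only for runs in which the noise is smaller than the gradients. With $n^2$ steps they can be dropped, and the announced dependence on $\delta$ holds for a private algorithm.

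## References

- Audibert, J.-Y. and Tsybakov, A. B. Fast learning rates for plug-in classifiers. *Annals of Statistics*, 2007.
- Bassily, R., Smith, A., and Thakurta, A. Private empirical risk minimization: Efficient algorithms and tight error bounds. *FOCS*, 2014.
- Bun, M., Dwork, C., Rothblum, G. N., and Steinke, T. Composable and versatile privacy via truncated CDP. *STOC*, 2018.
- Chaudhuri, K., Monteleoni, C., and Sarwate, A. D. Differentially private empirical risk minimization. *JMLR*, 2011.
- Devroye, L., Györfi, L., and Lugosi, G. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.
- Dwork, C. and Roth, A. *The Algorithmic Foundations of Differential Privacy*. Now Publishers, 2014.
- Emelianov, V. and Perrot, M. On the impact of output perturbation on fairness in binary linear classification. arXiv:2402.03011, 2024.
- Mangold, P., Perrot, M., Bellet, A., and Tommasi, M. Differential privacy has bounded impact on fairness in classification. *ICML*, 2023. arXiv:2210.16242.
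- Mironov, I. Rényi differential privacy. *CSF*, 2017.
- Needell, D., Srebro, N., and Ward, R. Stochastic gradient descent, weighted sampling, and the randomized Kaczmarz algorithm. *Mathematical Programming*, 2016.
- Nemirovski, A., Juditsky, A., Lan, G., and Shapiro, A. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 2009.
- Nesterov, Y. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- Tran, C., Dinh, M. H., and Fioretto, F. Differentially private empirical risk minimization under the fairness lens. *NeurIPS*, 2021.
- Xu, R. and Chen, K. Differential privacy in two-layer networks: How DP-SGD harms fairness and robustness. arXiv:2603.04881, 2026.

## A Privacy of the Mechanisms

Theorem 4.3 takes the noise level as given. Here we check from standard results that output perturbation and the algorithm of item 1 are private.

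**Output perturbation.** We recall the usual sensitivity bound (see Chaudhuri et al., 2011). Let $\tilde h$ minimize the objective $\tilde f$ of a neighboring dataset. Strong convexity at the two minimizers gives
$$\mu\|\tilde h-h^*\|^2\le(f-\tilde f)(\tilde h)-(f-\tilde f)(h^*)\le\tfrac{2\Lambda}{n}\|\tilde h-h^*\|.$$
The sensitivity is thus at most $\Delta=2\Lambda/(\mu n)$. Gaussian noise of variance $2\Delta^2\log(1.25/\delta)/\epsilon^2$ then ensures $(\epsilon,\delta)$-differential privacy (Dwork and Roth, 2014, Theorem A.1).

**DP-SGD.** A mechanism is $(r,\omega)$-tCDP if, for $1<\alpha<\omega$, the Rényi divergence of order $\alpha$ between its outputs on neighboring datasets is at most $r\alpha$. We use the following facts (Bun et al., 2018; Mironov, 2017).

- Adding $\mathcal N(0,\sigma^2I_p)$ to a query of sensitivity $\Delta$ is $(\Delta^2/(2\sigma^2),\infty)$-tCDP.
- Let $r,s\in(0,0.1]$ satisfy $\log(1/s)\ge3r(2+\log_2(1/r))$. Running an $(r,\infty)$-tCDP mechanism on a uniform subset of $sn$ records is $\big(13s^2r,\ \log(1/s)/(4r)\big)$-tCDP.
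- For fixed $\omega$, the parameters $r$ add under adaptive composition and are preserved by post-processing.
- For $1<\alpha<\omega$, $(r,\omega)$-tCDP implies $\big(r\alpha+\frac{\log(1/\delta)}{\alpha-1},\delta\big)$-differential privacy.

Put $b=\log(e/\delta)$, so that $\sigma^2=160b\Lambda^2/\epsilon^2$. One gradient has sensitivity at most $2\Lambda$, so we take $r=\epsilon^2/(80b)\le1/80$. The subsampling condition holds with $s=1/n\le0.1$. The $n^2$ steps are therefore $(13r,\log n/(4r))$-tCDP. The order $\alpha=3b/\epsilon$ is admissible, and
$$13r\alpha+\frac{\log(1/\delta)}{\alpha-1}\le\frac{39\epsilon}{80}+\frac\epsilon2<\epsilon.$$

## B Two Limits of Short Runs

Take $\mathcal H=[-1,1]$ and $\ell_i(h)=(h-x_i)^2/2$ with $x_i\in\{0,1\}$, so that $\mu=\beta=1$ and $\Lambda=2$. Fix $\epsilon$ and let $n$ be large. Use $h^0=0$, $\gamma=1/2$, $T=\lceil4\log n\rceil$, and the noise of item 2 or item 3. The update is
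$$h^{t+1}=\pi\big((h^t+x_i-\sigma Z)/2\big).$$
Let $D$ have all $x_i=0$. Then $h^*=0$ and hypothesis (ii) holds.

**The factor $\log(1/\delta)$ is necessary.** Let $\delta=e^{-\sqrt n}$, so that $16\log(1/\delta)/(n\epsilon)\le\sigma\le2$. Take two labels with scores $\sigma/3-|h|$ and $0$, the first always being correct. Let $F$ be the accuracy. With $L_{x,y}=1$, we have $\chi(h^*)=3/\sigma$.

Whatever $h^{T-1}$ is, $|h^T|\ge\sigma/2$ with probability at least $\mathbb P(|Z|\ge1)>0.3$. On this event,
$$|F(h^T)-F(h^*)|=1\ge\frac{5\,\chi(h^*)\log(1/\delta)}{n\epsilon}.$$
Since $\sqrt{\log(1/\delta)}=n^{1/4}$ exceeds every power of $\log n$, the printed rate fails for these parameters at $\zeta=1/4$.

**Short runs need not be private.** Let $\delta=n^{-2}$, so that $\sigma=\widetilde O(1/n)$. Obtain $D'$ from $D$ by setting $x_1=1$. With probability $1-o(n^{-2})$, every step has $|\sigma Z|\le1/8$. On this event, the iterates on $D$ stay in $[-1/8,1/8]$. Those on $D'$ stay at least $-1/8$, and $h^T\ge3/8$ if the last sampled index is 1.

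The event $\{h^T>1/4\}$ thus has probability $o(n^{-2})$ on $D$ and at least $(1-o(1))/n$ on $D'$. This rules out $(\epsilon,n^{-2})$-differential privacy, and is a further reason to prefer the default step size.
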